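\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Uniform Concentration for Randomly Weighted Forests on Time Series Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the concentration theorem of Zhang, Lu and Zheng for Random Forests by Random Weights (RF-RW) fitted to exponentially $\alpha$-mixing time series. One sum controls the weighted responses, the total weight and the size of a leaf together. Its tail is bounded by averaging over the translates of a sparse set of times. No Bernstein or martingale inequality is imported, and nothing is assumed about the density of the features. The fixed- and high-dimensional rates follow from one bound, which holds for every minimum leaf size and simultaneously for every number of trees. In high dimension, valid partitions are taken to be balanced, as in the work of Wager and Walther on which the original proof rests; we show that the statement is false if this condition is dropped.
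\end{abstract}

\noindent\textbf{Keywords:} Adaptive concentration; Random forests; Random weights; Strong mixing.

\section{Introduction}\label{sec:intro}

Nonlinear time series are often modelled by Random Forests \citep{Breiman2001}, which predict by averaging the responses in the leaves of many regression trees. Two kinds of dependence complicate the study of these averages. The observations depend on one another through time, and the leaves depend on the very responses that are averaged in them. The second difficulty disappears if leaf averages can be shown to concentrate simultaneously over every leaf that a tree might select.

\citet{Wager2015} introduced this notion of adaptive concentration for independent data with bounded responses. \citet{Davis2020} carried it over to nonlinear autoregressions of fixed order. \citet{Zhang2025} then proposed Random Forests by Random Weights (RF-RW), in which each tree reweights the whole series instead of resampling it. Their Theorem 3.1 establishes uniform concentration of RF-RW for $\alpha$-mixing data, in fixed and in high dimension, and all their consistency results depend on it. For independent observations, related bounds are given by \citet{Balsubramani2019}, \citet{Bettinger2026} and \citet[Lemma 2.6]{Xu2026}; the last of these already dispenses with density bounds. They do not cover weighted averages of dependent data, for which the proof of \citet{Zhang2025} is the only one we know.

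That proof maps the features to the unit cube, invokes the approximating rectangles of \citet{Wager2015}, and divides the error of a leaf into three terms. These are estimated through six lemmas and six high-probability events. It draws on the Bernstein inequality of \citet{Merlevede2009}, a Freedman-type inequality, Rio's covariance inequality, and three lemmas of \citet{Davis2020} that compare counts with volumes.

In this paper, we replace these steps by two elementary arguments and a count of quantile cells. First, instead of estimating a ratio, we show that a single sum with a negative drift stays below a threshold. The number of observations in the leaf is built into this sum, so it never has to be compared with the volume or the total weight of the leaf. Second, we prove the required tail bound directly. Along a set of times spaced like the marks on a ruler, exponential moments factorize up to a constant, and the full sum is proportional to the average of the sums along the translates of this set.

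Both arguments have precedents. Absorbing a variance into a drift is familiar from relative deviation bounds in learning theory \citep{Haussler1992}, and enclosing leaves between inner and outer rectangles follows \citet{Wager2015}. Our set of times, with the induction on it, is a discrete version of the Cantor construction of \citet[Lemma 10]{Merlevede2009}. Those authors repeat their construction on the times left over. We avoid the repetition by the convexity argument of \citet[Section 5]{Hoeffding1963}, applied to a fractional cover as in \citet{Janson2004}.

Section \ref{sec:method} recalls RF-RW. Section \ref{sec:theory} states the assumptions and the theorem, and compares them with the original. Section \ref{sec:discussion} discusses the scope of the result. The complete proof and two counterexamples are in the Supplementary Material.

\section{Random Forests by Random Weights}\label{sec:method}

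The data are $D_T=\{(X_t,Y_t):t=1,\ldots,T\}$, with $X_t\in\R^p$ and $Y_t\in\R$, and follow the regression model
\begin{equation}\label{eq:model}
Y_t=f(X_t)+\epsilon_t,\qquad \E[\epsilon_t\mid X_t]=0.
\end{equation}
The pairs have a common distribution, and $(X,Y)$ denotes a generic pair. For $L\subseteq\R^p$, write $\#L$ for the number of $t\le T$ with $X_t\in L$, and put $\eta(L)=\E[Y\mid X\in L]$. Throughout, $0/0$ is read as $0$.

A recursive partition $\Lambda$ is obtained from $\R^p$ by repeatedly splitting a node into its intersections with $\{x:x^{(j)}\le v\}$ and $\{x:x^{(j)}>v\}$. We call these two sets half-spaces, and allow $v=\pm\infty$. Let $\mathcal L_s$ be the family of all intersections of $s$ half-spaces. The final nodes are the leaves, and $L_\Lambda(x)$ is the leaf containing $x$.

\begin{definition}[Valid partitions]
A recursive partition is \emph{$k$-valid} if $\#L\ge k$ for each leaf $L$. It is \emph{$\xi$-balanced}, where $\xi\in(0,1/2)$, if each child node holds at least a fraction $\xi$ of the observations of its parent.
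\end{definition}

The $b$-th tree has its own weights $\omega_{b,1},\ldots,\omega_{b,T}$. Given a partition $\Lambda_b$, the fitted tree and the population tree are
\begin{equation*}
T_{\Lambda_b}(x)=\frac{\sum_{t:X_t\in L_{\Lambda_b}(x)}\omega_{b,t}Y_t}{\sum_{t:X_t\in L_{\Lambda_b}(x)}\omega_{b,t}},
\qquad
T^*_{\Lambda_b}(x)=\eta\big(L_{\Lambda_b}(x)\big).
\end{equation*}
A list $\boldsymbol\Lambda=(\Lambda_1,\ldots,\Lambda_B)$ gives the forest and the population forest
\begin{equation*}
H_{\boldsymbol\Lambda}(x)=\frac1B\sum_{b=1}^BT_{\Lambda_b}(x),
\qquad
H^*_{\boldsymbol\Lambda}(x)=\frac1B\sum_{b=1}^BT^*_{\Lambda_b}(x).
\end{equation*}
Let $\mathcal W_k$ consist of all finite lists of $k$-valid partitions. Within it, $\mathcal W_k^{\xi}$ consists of the lists of $\xi$-balanced partitions, and $\mathcal W_{k,s}$ of the lists whose leaves all belong to $\mathcal L_s$. RF-RW selects its splits by weighted least squares over randomly sampled features. This rule plays no part below, since the bounds are uniform in $\boldsymbol\Lambda$.

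\section{Theoretical properties}\label{sec:theory}

\subsection{Assumptions}

The constants in the following conditions, and the law of the weights, do not depend on $T$ or $p$.

\begin{assumption}\label{ass:all}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Sub-gaussian error). There are $\gamma_1,\gamma_2>0$ with $\pr(|\epsilon_t|>u)\le\gamma_1\exp(-\gamma_2u^2)$ for all $u>0$.
\item (Bounded $f$). There is $M<\infty$ with $|f|\le M$.
\item (Stationarity and $\alpha$-mixing). The sequence $(X_t,Y_t)$ is strictly stationary, and there is an integer $a\ge1$ with $\alpha(an)\le e^{-n}$ for all $n\ge1$. Here $\alpha(n)$ is the supremum of $|\pr(A\cap A')-\pr(A)\pr(A')|$ over all $t$, all $A\in\sigma\{(X_i,Y_i):i\le t\}$ and all $A'\in\sigma\{(X_i,Y_i):i\ge t+n\}$.
\item (Sub-exponential weights). The $\omega_{b,t}$ are independent of the data, and are independent copies of a variable $\omega\ge0$ with $\E[\omega]=1$ and $\E[e^{c\omega}]<\infty$ for some $c>0$.
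\end{enumerate}
\end{assumption}

Part (iii) allows any exponential mixing rate; the rate in \citet{Zhang2025} corresponds to $a=1$. Their condition on the density of $X$ is omitted, as is the independence of the errors. By part (iv), we can fix $\kappa\ge1$ with $\E[\omega^2e^{\omega/\kappa}]\le\kappa$. Since $e^v\le1+v+v^2e^{|v|}$,
\begin{equation}\label{eq:mgf}
\E[e^{u\omega}]\le1+u+\kappa u^2,\qquad |u|\le1/\kappa.
\end{equation}

\subsection{Non-asymptotic concentration of RF-RW}\label{sec:conc}

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:all}, there is a constant $\beta_0=\beta_0(M,\gamma_1,\gamma_2,a,\kappa)$ such that, for all $T\ge3$, $1\le k\le T$ and $p,s\ge1$, with probability at least $1-2T^{-1}$,
\begin{equation}\label{eq:main}
\sup_{(x,\boldsymbol\Lambda)\in\R^p\times\mathcal W_{k,s}}|H_{\boldsymbol\Lambda}(x)-H^*_{\boldsymbol\Lambda}(x)|
\le\beta_0\log T\left\{\frac{s\log(pT)}{k}\right\}^{1/2}.
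\end{equation}
In particular, each of the following holds with the same probability for all large $T$, with $\beta$ independent of $T$ and $k$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $p$ is fixed, then
\begin{equation*}
\sup_{(x,\boldsymbol\Lambda)\in\R^p\times\mathcal W_k}|H_{\boldsymbol\Lambda}(x)-H^*_{\boldsymbol\Lambda}(x)|\le\beta\frac{(\log T)^{3/2}}{k^{1/2}}.
\end{equation*}
\item If $\liminf p/T>0$ and $\xi$ is fixed, then
\begin{equation*}
\sup_{(x,\boldsymbol\Lambda)\in\R^p\times\mathcal W_k^{\xi}}|H_{\boldsymbol\Lambda}(x)-H^*_{\boldsymbol\Lambda}(x)|\le\beta\frac{(\log T)^{3/2}(\log p)^{1/2}}{k^{1/2}}.
\end{equation*}
\end{enumerate}
\end{theorem}

Statements (i) and (ii) are Theorem 3.1 of \citet{Zhang2025}, with $2T^{-1}$ in place of $6T^{-1}$. They hold for every $k$, whereas one step of the original argument takes $k$ of order at least $(\log T)^5$. There is no upper limit on $p$ or $B$, and the weights may vanish with positive probability. Two terms in the original statement can be read in more than one way, and the next remarks explain our choices.

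\begin{remark}[Validity]\label{rem:valid}
For the meaning of a valid partition, \citet{Zhang2025} cite both \citet{Wager2015}, who require balance, and \citet{Davis2020}, who do not. Statement (i) covers both meanings. Statement (ii) uses the first. The count of rectangles quoted in the original high-dimensional proof \citep[Corollary 8]{Wager2015} is derived for balanced partitions, and the consistency theorem that uses (ii) assumes balance. With the second meaning, (ii) is false; see Example \ref{ex:balance}.
\end{remark}

\begin{remark}[Mixing]\label{rem:mixing}
\citet{Zhang2025} assume that $D_T$ is exponentially $\alpha$-mixing, but the coefficient they display involves only $X_1$ and $X_{t+1}$. We use the usual coefficient between past and future, as does the Bernstein inequality that they apply. A bound for pairs of times alone is not enough; see Example \ref{ex:pairs}. Remark \ref{rem:features} covers the variant in which only the features are assumed to mix and the errors are innovations.
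\end{remark}

\section{Discussion}\label{sec:discussion}

The proof accounts for each factor in \eqref{eq:main}. The number of possible leaves contributes $\{s\log(pT)\}^{1/2}$, the serial dependence contributes $(\log T)^{1/2}$, and the size of the largest response contributes the remaining $(\log T)^{1/2}$. We do not claim that their product is optimal. As in the earlier work, the bound shows no gain from averaging trees. It concerns only the estimation error $H_{\boldsymbol\Lambda}-H^*_{\boldsymbol\Lambda}$. Consistency also requires a bound on the bias $H^*_{\boldsymbol\Lambda}-f$, which depends on the splitting rule and is not studied here.

\appendix
\section*{\centering Supplementary Material}

Section \ref{sec:lemmas} proves a tail bound and a counting lemma. Section \ref{sec:proofs} derives Theorem \ref{thm:main} from them. Section \ref{sec:extra} supports Remarks \ref{rem:valid} and \ref{rem:mixing}, and is not used in the proof. We assume $T\ge3$ and Assumption \ref{ass:all} in Sections \ref{sec:lemmas} and \ref{sec:proofs}, and write $\omega_t$ for the weights of one given tree.

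\section{Supporting lemmas}\label{sec:lemmas}

\subsection{A tail bound for mixing sequences}

\begin{lemma}\label{lem:tail}
Let $g(x,y,w)$ be a real measurable function, and put $G(x,y)=\E[e^{g(x,y,\omega)}]$. Suppose that $G\le e$ and $\E[G(X,Y)]\le1+T^{-1}$. Then $S=\sum_{t=1}^Tg(X_t,Y_t,\omega_t)$ satisfies
\begin{equation*}
\pr(S\ge7au\log T)\le e^{2-u},\qquad u>0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $q=\lceil\log T\rceil+1$, and define the times
\begin{equation*}
t_i=a\Big(qi+\sum_{j\ge0}2^j\lfloor i/2^j\rfloor\Big),\qquad i=1,\ldots,T.
\end{equation*}
Any $n\ge2$ consecutive times contain a gap $d$ with $\alpha(d)\le e^{-n}T^{-1}$. Indeed, choose $r$ with $2^r\le n-1<2^{r+1}$. One of the last $n-1$ indices, say $i$, is a multiple of $2^r$, and then
\begin{equation*}
d=t_i-t_{i-1}\ge a(q+1+2+\cdots+2^r)\ge a(\lceil\log T\rceil+n).
\end{equation*}

For an integer $m$, let $A_m=\{t_1-m,\ldots,t_T-m\}\cap\{1,\ldots,T\}$. We claim that every set $A$ of $n\ge1$ consecutive elements of $A_m$ satisfies
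\begin{equation}\label{eq:product}
\E\Big[\prod_{t\in A}G(X_t,Y_t)\Big]\le(1+T^{-1})^{2n-1}.
\end{equation}
For $n=1$ this is the hypothesis. For $n\ge2$, cut $A$ at the gap just found. The product becomes $UV$, where $0\le U\le e^{n_1}$, $0\le V\le e^{n_2}$ and $n_1+n_2=n$. Hence
\begin{equation*}
\cov(U,V)=\int_0^{e^{n_1}}\!\!\int_0^{e^{n_2}}\{\pr(U>y,V>z)-\pr(U>y)\pr(V>z)\}\,dz\,dy\le e^n\alpha(d)\le T^{-1}.
\end{equation*}
By induction, $\E[UV]\le(1+T^{-1})^{2n-2}+T^{-1}$, which gives \eqref{eq:product}. Now let $S_m=\sum_{t\in A_m}g(X_t,Y_t,\omega_t)$. Integrating out the weights and using \eqref{eq:product} with $n\le T$, we obtain $\E[e^{S_m}]\le e^2$. This also holds when $A_m$ is empty.

Finally, let $m$ range over $1-T,\ldots,t_T$. The number of these shifts is
\begin{equation*}
N=t_T+T\le aT(q+2+\log_2T)\le7aT\log T.
\end{equation*}
Each $t\in\{1,\ldots,T\}$ belongs to $A_m$ for exactly $T$ shifts, namely $m=t_i-t$. Thus $TS/N=N^{-1}\sum_mS_m$, and convexity gives $\E[e^{TS/N}]\le e^2$. Markov's inequality completes the proof.
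\end{proof}

\subsection{Classes of leaves}

\begin{lemma}\label{lem:count}
The family $\mathcal L_s$ can be divided into at most $K=\{2p(sT+1)\}^s$ nonrandom classes such that, for each class $\mathcal C$, there are rectangles $R_-$ and $R_+$ with
\begin{equation*}
R_-\subseteq L\subseteq R_+\quad\text{for all }L\in\mathcal C,\qquad \pr(X\in R_+\setminus R_-)\le T^{-1}.
\end{equation*}
\end{lemma}

\begin{proof}
Label a half-space $J$ by its coordinate, its direction, and the integer $\lfloor sT\pr(X\in J)\rfloor$. There are at most $2p(sT+1)$ labels. The half-spaces with a given label are nested, so their union and their intersection differ by a set of probability at most $(sT)^{-1}$. Represent each $L\in\mathcal L_s$ in one way as $J_1\cap\cdots\cap J_s$, and classify it by its list of $s$ labels. For a given list, let $R_+$ be the intersection of the $s$ unions, and $R_-$ the intersection of the $s$ intersections.
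\end{proof}

\section{Proofs of results in Section \ref{sec:conc}}\label{sec:proofs}

\subsection{Concentration of weighted leaf averages}

We first work on a scale where
\begin{equation}\label{eq:scale}
|f|\le1,\qquad \E[|Y|I(|Y|>1)]\le T^{-2}.
\end{equation}
Then $|\eta|\le1$ by \eqref{eq:model}, and the event $\mathcal E=\{\max_{t\le T}|Y_t|\le1\}$ has probability at least $1-T^{-1}$.

\begin{lemma}\label{lem:class}
Suppose that \eqref{eq:scale} holds. Let $0<\delta\le1$, and let $\mathcal C$ be a class from Lemma \ref{lem:count}. On $\mathcal E$, and outside an event of probability at most $\exp\{2-k\delta^2/(252a\kappa\log T)\}$, every $L\in\mathcal C$ with $\#L\ge k$ satisfies
\begin{equation}\label{eq:negative}
\sum_{t:X_t\in L}\omega_t\{Y_t-\eta(L)-2\delta\}<0.
\end{equation}
In particular, the total weight of $L$ is positive, and its weighted average is less than $\eta(L)+2\delta$.
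\end{lemma}

\begin{proof}
Choose $L_0\in\mathcal C$ with $\eta(L_0)\le\inf_{L\in\mathcal C}\eta(L)+\delta$. Put $\lambda=\delta/(18\kappa)$, and define
\begin{align*}
z(x,y)&=\begin{cases}y-\eta(L_0),&\text{if }x\in R_-\text{ and }|y|\le1,\\ 2,&\text{otherwise},\end{cases}\\
g(x,y,w)&=\lambda\big[w\{z(x,y)-\delta\}+\delta/2\big]I(x\in R_+).
\end{align*}

We check the hypotheses of Lemma \ref{lem:tail}. For $x\notin R_+$ we have $G=1$. For $x\in R_+$, apply \eqref{eq:mgf} with $u=\lambda(z-\delta)$. As $|u|\le3\lambda\le1/\kappa$ and $9\kappa\lambda^2=\lambda\delta/2$,
\begin{equation*}
G\le e^{\lambda\delta/2}(1-\lambda\delta/2+\lambda z)\le1+cz,\qquad c=\lambda e^{\lambda\delta/2}<1/8,
\end{equation*}
where we used $e^v(1-v)\le1$. In particular $G\le e$. Next, compare $z(X,Y)I(X\in R_+)$ with the mean-zero variable $\{Y-\eta(L_0)\}I(X\in L_0)$. They differ by at most $3+|Y|$, and they agree unless $X\in R_+\setminus R_-$ or $|Y|>1$. Therefore
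\begin{equation*}
\E[z(X,Y)I(X\in R_+)]\le4\pr(X\in R_+\setminus R_-)+4\E[|Y|I(|Y|>1)]\le8T^{-1},
\end{equation*}
and $\E[G(X,Y)]\le1+T^{-1}$. By Lemma \ref{lem:tail}, the event $\{S\ge\lambda\delta k/2\}$ has at most the stated probability.

Suppose that $\mathcal E$ occurs and $S<\lambda\delta k/2$. Take $L\in\mathcal C$ with $\#L\ge k$, and write $z_t=z(X_t,Y_t)$. If $X_t\in L$, then $Y_t-\eta(L)-2\delta\le z_t-\delta$, by the choice of $L_0$. If $X_t\in R_+\setminus L$, then $z_t-\delta=2-\delta>0$. Since the weights are nonnegative and $\#R_+\ge k$,
\begin{equation*}
\sum_{t:X_t\in L}\omega_t\{Y_t-\eta(L)-2\delta\}\le\sum_{t:X_t\in R_+}\omega_t(z_t-\delta)=\frac S\lambda-\frac\delta2\,\#R_+<0.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

To treat all forest sizes at once, we use the classical maximal ergodic inequality \citep{Wiener1939,Yosida1939}: a stationary sequence of nonnegative variables $V_1,V_2,\ldots$ satisfies
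\begin{equation}\label{eq:maximal}
\pr\Big(\sup_{B\ge1}\frac1B\sum_{b=1}^BV_b>u\Big)\le\frac{\E[V_1]}{u},\qquad u>0.
\end{equation}
For any one prescribed $B$, however large, Markov's inequality serves instead.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every leaf belongs to $\mathcal L_{2p}$, so we may assume $s\le2p$. For $\rho>M$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E[|Y|I(|Y|>\rho)]\le(\gamma_1\E[Y^2])^{1/2}\exp\{-\gamma_2(\rho-M)^2/2\}.
\end{equation*}
Hence \eqref{eq:scale} holds after the responses are divided by $\rho=C(\log T)^{1/2}$, for a suitable $C=C(M,\gamma_1,\gamma_2)$. We work on this scale, and define $\delta>0$ by
\begin{equation*}
k\delta^2=252a\kappa\log T\,\log(2e^2KT^2).
\end{equation*}
We show that the supremum in \eqref{eq:main} is at most $4\delta$ with probability at least $1-2T^{-1}$. On $\mathcal E$, every fitted tree is within $2$ of its population tree, so we may assume $\delta\le1$.

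Apply Lemma \ref{lem:class} with the weights of the $b$-th tree, to each class and to both $Y$ and $-Y$. Let $V_b$ be the indicator that at least one of these exceptional events occurs. There are at most $2K$ of them, so $\E[V_b]\le T^{-2}$. On $\mathcal E$, for all $x$ and all $\boldsymbol\Lambda\in\mathcal W_{k,s}$,
\begin{equation*}
|H_{\boldsymbol\Lambda}(x)-H^*_{\boldsymbol\Lambda}(x)|\le\frac1B\sum_{b=1}^B|T_{\Lambda_b}(x)-T^*_{\Lambda_b}(x)|\le2\delta+\frac2B\sum_{b=1}^BV_b.
\end{equation*}
Each $V_b$ is the same function of $D_T$ and the $b$-th weight vector, so the sequence $(V_b)$ is stationary. By \eqref{eq:maximal}, outside an event of probability at most $T^{-1}$, the right-hand side is at most $2\delta+2T^{-1}$ for every $B$. This is at most $4\delta$, because $\delta\ge k^{-1/2}\ge T^{-1}$.

On the original scale the bound is $4\rho\delta$. Since $\log K\le s\log(6p^2T)$, this proves \eqref{eq:main}.

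For (i), take $s=2p$. For (ii), a leaf at depth $d$ of a $\xi$-balanced, $k$-valid partition satisfies $1\le k\le(1-\xi)^dT$, so that $d\le\xi^{-1}\log T$. Take $s=\lceil\xi^{-1}\log T\rceil$, and note that $\log(pT)\le3\log p$ for large $T$.
\end{proof}

\section{Additional results on the assumptions}\label{sec:extra}

Both examples use unit weights and standard Gaussian feature vectors, so they also satisfy the density condition of \citet{Zhang2025}.

\begin{example}[Statement (ii) fails without balance]\label{ex:balance}
Let $p=T^2$ and $k=\lfloor T^{1/4}\rfloor$. Let the $X_t$ be independent, and let the $Y_t$ be independent fair signs, independent of the features. Thus $f=0$. Let $P$ consist of the $2k$ observations with the smallest first coordinate. Select $k$ of them that share the same response. We remove the other $k$ one at a time, using $k$ disjoint groups of $\lfloor(p-1)/k\rfloor$ further features.

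At step $r$, the current node holds $n=T-(r-1)k$ observations. For a feature in the $r$-th group, the $k$ observations of the node with the largest values form a uniformly random subset. These subsets are independent across the group, given the earlier steps. For large $T$, each contains the $r$-th unselected member of $P$, and no other member, with probability at least
\begin{equation*}
\frac kn\Big(1-\frac{2k^2}{n-1}\Big)\ge\frac{k}{2T}.
\end{equation*}
If some feature has this property, split off its $k$ observations as a leaf. All $k$ steps succeed with probability at least $1-k\exp\{-\lfloor(p-1)/k\rfloor k/(2T)\}$, which tends to one. A last split on the first coordinate separates the $k$ selected observations from the remaining $T-k^2-k\ge k$. The partition is $k$-valid, and the error on the selected leaf equals $1$, whereas the bound in (ii) tends to zero.
\end{example}

\begin{example}[Pairwise independence is not enough]\label{ex:pairs}
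Let $U$ and $V$ be independent and uniform on $(0,1)$, and let $\Phi$ be the standard normal distribution function. Put $X_t=\Phi^{-1}\{(U+tV)\bmod1\}$, $f(x)=\cos\{2\pi\Phi(x)\}$ and $\epsilon_t=0$. The series is strictly stationary and pairwise independent. With $k=T$, the tree with one leaf has error
\begin{equation*}
\frac1T\Big|\sum_{t=1}^T\cos\{2\pi(U+tV)\}\Big|=\frac{|\cos\{2\pi U+\pi(T+1)V\}|\,|\sin(\pi TV)|}{T\sin(\pi V)}.
\end{equation*}
With probability $\{4/9+o(1)\}T^{-3/4}$, we have $V\le T^{-3/4}$ and both factors in the numerator are at least $1/2$. The error is then at least $T^{-1/4}/(4\pi)$. For any $\beta$ and all large $T$, the bound in (i) therefore fails with probability greater than $6T^{-1}$.
\end{example}

\begin{remark}[Mixing of the features only]\label{rem:features}
Suppose that the mixing bound is assumed only for $(X_t)$, and that $\epsilon_t$ is independent of $(X_1,\ldots,X_t,\epsilon_1,\ldots,\epsilon_{t-1})$. In Lemma \ref{lem:tail}, put $\bar G(x)=\E[G(x,f(x)+\epsilon_1)]$ and $\bar S=\sum_{t=1}^T\log\bar G(X_t)$. Successive conditioning gives $\E[e^{S-\bar S}]=1$, so $\pr(S-\bar S\ge u)\le e^{-u}$. Moreover, $\bar G\le e$ and $\E[\bar G(X)]\le1+T^{-1}$, so the proof of the lemma applies to $\bar S$ and involves only the features. Hence $\pr(S\ge8au\log T)\le e^{3-u}$. Mixing is used nowhere else, and Theorem \ref{thm:main} holds with a larger $\beta_0$.
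\end{remark}

\end{document}
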